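# Functional pruning recovers the best penalised segmentation of a tree in polynomial time, in any fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** When observations are indexed by a tree, a change-point is an edge and there can be exponentially many segments. We prove that functional pruning nevertheless keeps only polynomially many candidates. On any tree with $n$ nodes, and for any model with a $d$-dimensional sufficient statistic, at most $(2n-1)^{5d}$ candidates survive at each step. The best penalised segmentation is thus recovered exactly in $n^{O(d)}$ operations, whereas polynomial time was known only for a scalar parameter. The best segmentations with $1$ to $K_{max}$ change-points are recovered in $n^{O(d)}2^{O(d\log^2K_{max})}$ operations. We also show that both restrictions are needed. Under the Exponential Time Hypothesis the exponent must grow linearly with the dimension. On graphs of treewidth two, weighted least squares segmentation is NP-hard even for scalar data.

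**Keywords:** multiple change-point detection, trees, dynamic programming, functional cost, Potts model, Helly's theorem.

## 1. Introduction

Exact change-point algorithms for a sequence of $n$ observations enumerate the possible last segments, of which there are only $n$ (Auger and Lawrence, 1989; Jackson et al., 2005). Many data sets are indexed by a tree instead, such as a taxonomy, a river network or a spanning tree of a map. A segment is then a connected set of nodes. The root alone can belong to $2^{n-1}$ different segments, and the enumeration breaks down. In practice one cuts edges heuristically (Assunção et al., 2006) or restricts the parameter to a grid (Xu et al., 2020).

The functional cost of Rigaill (2015) suggests an exact alternative. The parameter of the current segment is left free, and a segmentation is discarded when it is optimal for no value of this parameter. For a sequence, a scalar parameter and unimodal segment losses, Rigaill proved that $t$ candidates require at most $2t-1$ intervals. He asked when such pruning is efficient, and how to carry it out for a multidimensional parameter.

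Here we study these questions in the worst case on trees, where pruning has to remove an exponential number of candidates. We obtain four results.

1. The penalised problem is polynomial on every tree and in every fixed dimension (Theorem 5.1). This covers changes in a multivariate mean, in mean and covariance, in regression coefficients and in any exponential family.
2. The problem with $1$ to $K_{max}$ change-points is polynomial as long as $K_{max}\le 2^{O(\sqrt{\log n})}$, and quasi-polynomial in general (Theorem 5.2). To our knowledge this is new even for a scalar parameter.
3. The linear growth of the exponent with the dimension is unavoidable under the Exponential Time Hypothesis (Theorem 5.3).
4. In terms of treewidth, trees are the exact limit. The weighted scalar problem is NP-hard at treewidth two (Theorem 5.4).

The main difficulty comes from adding the functional costs of two branches. In dimension one their numbers of pieces add up. In higher dimension they can multiply, so a direct induction gives an exponential bound. We instead run the induction on sums of $d$ functional costs at once. By Helly's theorem, each piece of a longer sum is already identified by $d$ of its summands. Halving the size of the problem then costs only a factor $32^d$.

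**Related works.** Functional pruning was adapted to the penalised problem on sequences by Maidstone et al. (2017). Pishchagina et al. (2023) use convex hulls of sufficient statistics to prune a single change-point in a multivariate sequence, and we use the same linearisation.

Dynamic programming over scalar functions on a tree appears in Kolmogorov et al. (2016) and Bhathena et al. (2024). The closest work is that of Li and Han (2026). They solve the penalised problem on any tree with polynomial oracle complexity when the losses lie in a weak Chebyshev space of fixed degree, with a near-quadratic bound for the quadratic loss. Their assumption limits the number of sign changes along the real line and is specific to a scalar parameter. For the scalar quadratic loss their exponent is much better than ours. Del Pia and Khajavirad (2026) find a threshold between treewidth one and two for a different problem, box-constrained quadratic programming.

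Our main tool is a bound on the number of pieces of a $(\min,+)$ formula in $d$ variables. For $d=1$ a linear bound is known (Hrubeš and Yehudayoff, 2021; see Carlson and Eppstein, 2006, for rooted subtrees). The proof combines the splitting of formulas of Brent (1974) with the lexicographic argument behind the fractional Helly theorem (Matoušek, 2002, Section 8.1). Weibel (2012) proved relations similar to our Lemma A.2 for Minkowski sums in general orientation. The joint induction on size and degree in Appendix B is inspired by Fournier et al. (2023).

**Outline.** Section 2 sets the framework. Section 3 introduces the functional cost of a tree. Section 4 gives the algorithm and Section 5 its complexity. The combinatorial bounds and the reductions are proved in the appendices.

## 2. Change-point framework on a tree

**Data.** We are given a rooted tree $T$ with $n\ge2$ nodes and an observation $Y_v$ at each node $v$. We write $T_v$ for the subtree rooted at $v$.

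**Segmentations.** A segmentation $m$ of a graph is a partition of its nodes into connected sets, called segments. Its change-points are the edges joining two different segments. In a tree, any set of $K$ edges defines a segmentation with $K+1$ segments.

**Two problems.** Each segment $r$ has a cost $c_r$, and we set $R_m=\sum_{r\in m}c_r$. Given edge penalties $\lambda_e\ge0$, the *penalised problem*, also known as the Potts problem, is

$$\min_m\Big\{R_m+\sum_{e\text{ change-point of }m}\lambda_e\Big\}.$$

The *constrained problem* is to minimise $R_m$ over segmentations with exactly $K$ change-points, for each $K\le K_{max}$, where $1\le K_{max}<n$.

**The class of costs.** We assume that each node has a statistic $s_v\in\mathbb R^d$ and that

$$c_r=\kappa\Big(\sum_{v\in r}s_v\Big),\tag{1}$$

where $\kappa$ is finite and concave on a convex set containing the statistics of all segments. One evaluation of $\kappa$ counts as one operation.

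The main case is $c_r=\inf_\mu\{\sum_{v\in r}\gamma_v(\mu)+g(\mu)\}$, with a regulariser $g$ and losses

$$\gamma_v(\mu)=a_v+\langle s_v,\phi(\mu)\rangle.\tag{2}$$

The constants $a_v$ add the same amount to every segmentation and can be dropped. The function $\kappa(s)=\inf_\mu\{\langle s,\phi(\mu)\rangle+g(\mu)\}$ is concave, being an infimum of affine functions. No convexity or unimodality in $\mu$ is required. Here are some examples.

1. For *weighted least squares* in $\mathbb R^p$, $\gamma_v(\mu)=\omega_v\|Y_v-\mu\|^2$ with $\omega_v>0$. We take $s_v=(\omega_v,\omega_vY_v)$ and $\kappa(w,S)=-\|S\|^2/w$, so $d=p+1$.
2. For an exponential family with $p$ natural parameters, $d=p+1$. This includes categorical data. It also includes Gaussian data with changing mean and covariance, with a floor on the eigenvalues to keep the costs finite.
3. For least squares regression on $p$ covariates, $d=p+p(p+1)/2$.

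## 3. Functional cost and pruning

### 3.1. Functional cost

Let $m$ be a segmentation of $T_v$, and call the segment containing $v$ *open*. We represent $m$ by the *candidate* $(s,c)\in\mathbb R^d\times\mathbb R$. Here $s$ is the statistic of the open segment, and $c$ is the cost of the other segments plus all penalties of $m$.

Under (2), with $g=0$, the functional cost of $m$ in the sense of Rigaill (2015) is $c+\langle s,\phi(\mu)\rangle$, up to a constant. The set of $\mu$ for which a candidate is optimal can be complicated. We therefore replace $\phi(\mu)$ by a free vector $x\in\mathbb R^d$ and use the affine function $c+\langle s,x\rangle$. This may keep more candidates, but it makes the pruning test a linear program.

### 3.2. A small example

Suppose the root has $j$ children, all of them leaves. There are $2^j$ segmentations. For a given $x$, the leaf $u$ joins the open segment when $\langle s_u,x\rangle<\kappa(s_u)+\lambda_u$, where $\lambda_u$ is the penalty of the edge above $u$. These $j$ hyperplanes cut $\mathbb R^d$ into $O(j^d)$ regions, so only $O(j^d)$ candidates are useful.

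In a deeper tree the boundary associated with an edge is no longer a hyperplane. It bends wherever it meets the boundary of a lower edge, and this simple count no longer applies.

## 4. Functional pruning of the segmentations of a tree

### 4.1. Key quantities and their properties

We use the following quantities.

1. The *envelope* of a finite set $P\subset\mathbb R^d\times\mathbb R$ is the function $x\mapsto\min_{(s,c)\in P}\{c+\langle s,x\rangle\}$.
2. The *cell* of a point of $P$ is the open convex set of $x$ at which this point is the unique minimiser. The points with a non-empty cell form the set $\operatorname{prune}(P)$.
3. $F_v$ is the envelope of the candidates of all segmentations of $T_v$.
4. $\mathrm{Cost}_v$ is the optimal penalised cost of $T_v$, that is, the minimum of $c+\kappa(s)$ over these candidates.

We state their properties first and then prove them.

**Property 4.1.** *The functional cost satisfies*

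$$F_v(x)=\langle s_v,x\rangle+\sum_{u\text{ child of }v}\min\{F_u(x),\ \mathrm{Cost}_u+\lambda_u\}.\tag{3}$$

**Property 4.2.** *The sets $P$ and $\operatorname{prune}(P)$ have the same envelope $F$, and $\operatorname{prune}(P)$ is determined by $F$.*

We call the elements of $\operatorname{prune}(P)$ the *pieces* of $F$ and denote their number by $N(F)$.

**Property 4.3.** *If $\kappa$ is concave on a convex set containing the statistics in $P$, then $c+\kappa(s)$ has the same minimum over $P$ and over $\operatorname{prune}(P)$.*

**Proof of Property 4.1.** For fixed $x$, the choices made in different branches are independent. If the edge above $u$ is not a change-point, the open segment of $T_u$ joins that of $v$, and the best contribution is $F_u(x)$. Otherwise the best contribution is $\mathrm{Cost}_u+\lambda_u$. ∎

**Proof of Property 4.2.** Outside finitely many hyperplanes the minimiser is unique. The union of the cells is therefore dense, and the two envelopes agree by continuity. The pieces are exactly the affine functions that coincide with $F$ on some non-empty open set. ∎

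**Proof of Property 4.3.** Let $(s_i,c_i)$ be the pieces and let $(s,c)\in P$. We claim that there are convex weights $\alpha_i$ with $s=\sum\alpha_is_i$ and $c\ge\sum\alpha_ic_i$.

Otherwise, separation gives $x$ and $\beta\ge0$ such that $\beta c+\langle s,x\rangle<\beta c_i+\langle s_i,x\rangle$ for all $i$. These inequalities are strict, so we can assume $\beta>0$ and rescale to $\beta=1$. This contradicts Property 4.2.

By concavity, $c+\kappa(s)\ge\sum\alpha_i(c_i+\kappa(s_i))$, so some piece is at least as good as $(s,c)$. ∎

### 4.2. The algorithm

We write $P+Q$ for the set of sums of a point of $P$ and a point of $Q$.

> **Algorithm 1.** For each node $v$, from the leaves to the root:
>
> 1. Set $P_v\leftarrow\{(s_v,0)\}$.
> 2. For each child $u$ of $v$, set $Q\leftarrow P_u\cup\{(0,\mathrm{Cost}_u+\lambda_u)\}$ and $P_v\leftarrow\operatorname{prune}(P_v+Q)$.
> 3. Set $\mathrm{Cost}_v\leftarrow\min_{(s,c)\in P_v}\{c+\kappa(s)\}$.

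By induction and Properties 4.1 and 4.2, $P_v$ ends as the set of pieces of $F_v$. Step 3 is then correct by Property 4.3. Back-pointers give an optimal segmentation.

**Implementing the pruning.** To test a point $(s,c)$, we maximise $\delta\le1$ over $(x,\delta)$ subject to $c+\langle s,x\rangle+\delta\le c'+\langle s',x\rangle$ for all other points $(s',c')$. The point is kept if the optimum is positive. For fixed $d$, this takes a number of operations linear in the number of constraints (Megiddo, 1984).

**The constrained problem.** We drop the penalties and keep one list $P_v^k$ and one value $\mathrm{Cost}_v^k$ for each number $k\le K_{max}$ of change-points. Initially $P_v^0=\{(s_v,0)\}$ and the other lists are empty. Step 2 becomes the simultaneous update

$$Q^j\leftarrow P_u^j\cup\{(0,\mathrm{Cost}_u^{j-1})\},\qquad P_v^k\leftarrow\operatorname{prune}\Big(\bigcup_{i+j=k}(P_v^i+Q^j)\Big),\tag{4}$$

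where infeasible options are omitted. The proof of correctness is the same.

## 5. Complexity

A *formula* is a rooted binary tree whose internal nodes, called gates, are labelled $+$ or $\min$. Each leaf is an affine function on $\mathbb R^d$ or the constant $+\infty$. Theorem A.3 states that a function computed by a formula with $\ell$ leaves has at most $\ell^{5d}$ pieces. Operation counts below omit a factor depending only on $d$.

### 5.1. Worst case complexity of the penalised problem

**Theorem 5.1.** *For any tree and any cost of the form (1), every list $P_v$ in Algorithm 1 has at most $(2n-1)^{5d}$ elements. The algorithm solves the penalised problem in $n^{O(d)}$ operations. For weighted least squares in fixed dimension with rational input, it runs in polynomial time in the bit model.*

**Proof.** For the analysis we regard the values $\mathrm{Cost}_u+\lambda_u$ as given constants. Unfolding (3) then expresses $F_v$ as a formula with one leaf for each node and one for each edge of $T_v$. This makes at most $2n-1$ leaves. The same holds when only some children of $v$ have been processed. By Theorem A.3, every list has at most $N=(2n-1)^{5d}$ elements.

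Each of the $n-1$ merges solves $O(N^2)$ linear programs with $O(N^2)$ constraints, for a total of $O(nN^4)$ operations.

For least squares, each stored number is a sum of $O(n)$ statistics, segment costs and penalties, so it has polynomial bit length. Linear programming is polynomial in the bit model. ∎

The proof also covers losses that are a minimum of a bounded number of functions of the form (2), such as the robust loss $\min\{\|Y_v-\mu\|^2,b\}$. Step 1 then starts with one point $(s,a)$ for each of these functions, and the formula still has $O(n)$ leaves.

### 5.2. Worst case complexity with 1 to $K_{max}$ change-points

**Theorem 5.2.** *For any tree and any cost of the form (1), update rule (4) solves the constrained problem in $n^{O(d)}\,2^{O(d\log^2K_{max})}$ operations.*

**Proof.** Consider the formula of the previous proof. Give the leaves $\langle s_v,x\rangle$ degree $0$. Replace each leaf $\mathrm{Cost}_u+\lambda_u$ by the minimum of the leaves $\mathrm{Cost}_u^{j-1}$ for $1\le j\le K_{max}$, and give the $j$-th of them degree $j$. The result has at most $n(K_{max}+1)\le n^2$ leaves.

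By (4), the envelope of $P_v^k$ is the part of degree $k$ of this formula, as defined in Appendix B. By Lemma B.1 it is computed by a formula with $n^{O(1)}2^{O(\log^2K_{max})}$ leaves. Theorem A.3 then bounds the length of the lists. The number of operations is polynomial in this length and in $n$. ∎

### 5.3. Dependence on the dimension

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ (Impagliazzo and Paturi, 2001).

**Theorem 5.3.** *Under ETH there is $\beta>0$ such that, for every large enough fixed $p$, penalised weighted least squares on trees with data in $\mathbb R^p$ cannot be solved in time $O(L^{\beta p})$, where $L$ is the length of the input.*

The proof is in Appendix C.

### 5.4. Beyond trees

If the parameter is restricted to a finite grid, dynamic programming extends from trees to all graphs of bounded treewidth. For a real parameter there is no such polynomial extension, unless P = NP.

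**Theorem 5.4.** *Penalised weighted least squares with scalar rational data is NP-hard on graphs of treewidth at most two.*

The proof is in Appendix D. It stores a whole bit string in the mean of one segment and reads it back with series-parallel gadgets.

## 6. Conclusion

On a tree, functional pruning reduces an exponential set of segmentations to a polynomial one in every fixed dimension, whatever the data. Its implementation needs only linear programming. Under standard complexity assumptions, neither the fixed dimension nor treewidth one can be relaxed.

**Future work.** The constants in our exponents are large, and we make no claim about practical running times. We do not know whether the constrained problem is polynomial for all $K_{max}$. Our NP-hardness proof uses unequal weights and penalties with polynomially many bits, so the case of unit weights and a single penalty is not settled. Finally, all our bounds concern the worst case. They do not address the average number of candidates on a sequence.

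## Appendix A. Bound on the number of pieces

### A.1. Splitting a formula

A *term* of a formula is obtained as follows. Start at the root, follow both inputs of each $+$ gate and one input of each $\min$ gate, and add up the leaves reached. Choices that reach a leaf $+\infty$ are discarded. The formula computes the minimum of its terms, so it is an envelope or is identically $+\infty$. In the latter case it has no piece.

**Lemma A.1.** *Let $\ell\ge2$. A formula with at most $\ell$ leaves has the same terms as a formula*

$$\min\{A+(G_1\circ G_2),\ B\},$$

*where $\circ$ is $+$ or $\min$, and each of the formulas $A,G_1,G_2,B$ has at most $\ell/2$ leaves.*

**Proof.** A single leaf $F$ can be written $\min\{0+(F+0),+\infty\}$. Otherwise we may assume that there are exactly $\ell$ leaves. Walk down from the root to a gate $g$ that has more than $\ell/2$ leaves below it, while its inputs $G_1,G_2$ have at most $\ell/2$ each.

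At each $+$ gate strictly above $g$, take the input that does not contain $g$. Let $A$ be the sum of these inputs, or the leaf $0$ if there is none. The terms passing through $g$ are those of $A+(G_1\circ G_2)$.

The other terms are those of the formula $B$ obtained by replacing $g$ with $+\infty$ and simplifying. Each of $A$ and $B$ is a single leaf or uses only leaves outside $g$, of which there are fewer than $\ell/2$. ∎

### A.2. Sums of envelopes

**Lemma A.2.** *For finite-valued envelopes $F_1,\dots,F_q$ on $\mathbb R^d$ with $q\ge d$,*

$$N(F_1+\dots+F_q)\le\sum_{I\subset\{1,\dots,q\},\ |I|=d}N\Big(\sum_{i\in I}F_i\Big).$$

**Proof.** The cells of an envelope are the connected components of the set where its minimiser is unique. A sum has a unique minimiser at $x$ exactly when every summand does. So the cells of $F_1+\dots+F_q$ are the non-empty sets $C_1\cap\dots\cap C_q$, with $C_i$ a cell of $F_i$. The same description holds for every partial sum.

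Choose one witness point in each cell of the full sum. For a cell $C$ of some $F_i$, let $\widehat C\subset C$ be the convex hull of the witnesses lying in $C$.

Fix a cell $C_1\cap\dots\cap C_q$. The compact set $\bigcap_i\widehat C_i$ is non-empty, so it has a lexicographically smallest point $x$. The set $H$ of points lexicographically smaller than $x$ is convex, and the sets $H,\widehat C_1,\dots,\widehat C_q$ have no common point. By Helly's theorem, some $d+1$ of them have no common point. One of these is $H$, since all the others contain $x$. Hence there is a set $I$ of size $d$ such that $x$ is the lexicographically smallest point of $\bigcap_{i\in I}\widehat C_i$.

Map the cell to the pair formed by $I$ and the cell $\bigcap_{i\in I}C_i$ of $\sum_{i\in I}F_i$. This pair determines $(C_i)_{i\in I}$, hence $x$, hence the cell of the full sum that contains $x$. The map is therefore injective. ∎

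### A.3. The bound

**Theorem A.3.** *A function on $\mathbb R^d$ computed by a formula with $\ell$ leaves has at most $\ell^{5d}$ pieces.*

**Proof.** Let $M_j$ be the largest value of $N(F_1+\dots+F_d)$ over finite-valued formulas $F_1,\dots,F_d$ with fewer than $2^{j+1}$ leaves each. We have $M_0=1$.

Let $j\ge1$ and take $d$ such formulas. Lemma A.1 splits them into $4d$ parts with fewer than $2^j$ leaves each. Let $S$ be the sum of these parts, where a part equal to $+\infty$ is replaced by $0$. By Lemma A.2,

$$N(S)\le\binom{4d}{d}M_{j-1}.$$

On a cell of $S$ every finite part is affine. Each $F_i$ is there a minimum of at most three affine functions, so $F_1+\dots+F_d$ is there a minimum of at most $3^d$ affine functions. Every cell of $F_1+\dots+F_d$ meets a cell of $S$, so every piece is one of the functions just listed. Thus

$$M_j\le3^d\binom{4d}{d}M_{j-1}\le\Big(\frac{256}{9}\Big)^dM_{j-1}\le2^{5d}M_{j-1},$$

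where we used $\binom{4d}{d}(1/4)^d(3/4)^{3d}\le1$.

Taking $F_2=\dots=F_d=0$ and $j=\lfloor\log_2\ell\rfloor$ gives $N(F_1)\le2^{5dj}\le\ell^{5d}$. ∎

## Appendix B. Fixing the number of change-points

Give each leaf of a formula $F$ a degree in $\{0,1,2,\dots\}$. The degree of a term is the sum of the degrees of its leaves. The *part of degree $k$*, written $F^{[k]}$, is the minimum of the terms of degree $k$. Lemma A.1 preserves degrees if its extra leaves have degree $0$.

**Lemma B.1.** *If $F$ has $\ell$ leaves, $t\ge1$ and $k<2^t$, then $F^{[k]}$ is computed by a formula with at most $\ell^7\,2^{21t^2}$ leaves.*

**Proof.** Let $r=2^t$. We prove the following claim by induction on $a+2b$, for integers $a\ge0$ and $0\le b\le t$: if $F$ has at most $r^a$ leaves and $k<2^b$, then $F^{[k]}$ has a formula with at most $r^{7(a+2b)}$ leaves.

If $a=0$, one leaf suffices. If $k=0$, we replace the leaves of positive degree by $+\infty$. So assume $a\ge1$ and $k\ge1$, which forces $b\ge1$.

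Apply Lemma A.1 recursively to depth $t$. This rewrites $F$ as a top formula with $r^2$ inputs, each of which is a formula with at most $r^{a-1}$ leaves. The rewritten formula has at most $r^{a+1}$ leaves. For a node $g$ of the top formula, let $F_g$ be the subformula at $g$. Let $A_g$ be the sum of the side inputs of the $+$ gates above $g$, as in Lemma A.1. Both have at most $r^{a+1}$ leaves.

Then $F^{[k]}$ is the minimum of the following expressions:

- $A_g^{[i]}+F_g^{[k-i]}$, where $g$ is an input of the top formula and $i\le k/2$;
- $A_g^{[i]}+F_{g'}^{[j]}+F_{g''}^{[j']}$, where $g$ is a $+$ gate of the top formula with inputs $g',g''$, and $i,j,j'\le k/2$ sum to $k$.

Indeed, each expression is a minimum of terms of $F$ of degree $k$. Conversely, take a term of degree $k$. Walk down the top formula as long as the next node contributes a degree larger than $k/2$ to this term. The walk cannot stop at a $\min$ gate. It stops at an input, or at a $+$ gate whose two inputs contribute at most $k/2$ each. The rest of the term comes from $A_g$ and has degree less than $k/2$.

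There are at most $2r^2\cdot r^2$ expressions, each with at most three summands. Every summand satisfies the hypothesis of the claim with $(a-1,b)$ or $(a+1,b-1)$. In both cases $a+2b$ drops by one. Since $6r^4\le r^7$, the claim follows.

With $a=\lceil\log_r\ell\rceil$ and $b=t$, we get at most $(r\ell)^7r^{14t}\le\ell^7\,2^{21t^2}$ leaves. ∎

## Appendix C. Proof of Theorem 5.3

**Encoding.** Take a 3-SAT instance with $\nu\ge p$ variables, all of which occur, and $q=O(\nu^3)$ clauses. Split the variables into $p$ non-empty blocks of size at most $\lceil\nu/p\rceil$. Encode an assignment of a block by an integer in $[0,w)$, where $w=2^{\lceil\nu/p\rceil}$.

Let $I_c$ be the set of at most three blocks met by clause $c$, and let $q_k$ be the number of clauses meeting block $k$. Put $M=4q^2pw^5$. For each assignment $z$ of the blocks in $I_c$ that satisfies $c$, define the affine function

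$$G_{c,z}(\mu)=M\sum_{k\in I_c}\frac{z_k^2-2z_k\mu_k}{q_k},\qquad\mu\in\mathbb R^p.$$

If one such assignment $z^c$ is chosen for each clause, then

$$M\|\mu\|^2+\sum_cG_{c,z^c}(\mu)=M\sum_c\sum_{k\in I_c}\frac{(z_k^c-\mu_k)^2}{q_k}.\tag{5}$$

If the instance is satisfiable, (5) vanishes for some choice and some $\mu$ with $\|\mu\|^2\le pw^2$. Otherwise two clauses always disagree on some block, and (5) is at least $M/(2q)$.

**The tree.** We attach one path to the root for each clause. Fix a clause and list its functions as $G_1,\dots,G_r$, with $r\le w^3$ and $G_1(0)\ge\dots\ge G_r(0)$. Its path has nodes $1,\dots,r-1$, numbered away from the root, and node $j$ has loss $\|\mu\|^2+G_{j+1}-G_j$. The root has loss $M\|\mu\|^2$ plus the function $G_1$ of every clause. Up to known additive constants, these are weighted quadratic losses.

Define

$$f_j(\mu)=\min_{i>j}\{(i-j)\|\mu\|^2+G_i(\mu)-G_j(\mu)\}.$$

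The edge above node $j$ gets the penalty $-\min_\mu f_j$, which is non-negative because $f_j(0)\le0$. By downward induction on $j$, the optimal cost of the subtree at node $j$, when this node has parameter $\mu$, is $f_j(\mu)$. Its contribution to the parent is $\min\{f_j,0\}$.

Hence the optimal cost of the tree is the minimum, over all choices and all $\mu$, of (5) plus $J\|\mu\|^2$, where $J\in[0,qw^3]$ depends on the choices. It is at most $qpw^5$ if the instance is satisfiable, and at least $2qpw^5$ otherwise.

The input has length $w^3\operatorname{poly}(\nu)$ and is built in time $w^6\operatorname{poly}(\nu)$. An $O(L^{\beta p})$ algorithm would thus decide 3-SAT in time $(2^{3\beta\nu}+2^{6\nu/p})\operatorname{poly}(\nu)$. This contradicts ETH for $\beta=\delta/4$ and $p>6/\delta$. ∎

## Appendix D. Proof of Theorem 5.4

### D.1. Networks

A *network* is a loopless multigraph whose nodes, called hubs, have weights $\omega_h>0$. Each edge $e=(h,h')$ has coefficients $a_e,b_e,b'_e$, and all these numbers are rational. For real variables $\theta_h$ and bits $z_e$, the objective is

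$$\Phi(z,\theta)=\sum_h\omega_h\theta_h^2+\sum_{e=(h,h')}z_e\,(a_e+b_e\theta_h+b'_e\theta_{h'}).$$

**Lemma D.1.** *From a network of treewidth at most two, one can build in polynomial time a scalar penalised weighted least squares instance of treewidth at most two whose optimum equals $\min\Phi$, up to a known constant and an error of at most $1/3$.*

**Proof.** Number the hubs $1,2,\dots$ and write each edge with $h<h'$. Edges with $b_e=b'_e=0$ contribute a known constant and are deleted. Let $q$ be the number of remaining edges.

We can ensure $b_e+b'_e\ne0$ for all $e$ by rescaling the variables $\theta_h$ one at a time, with factors in $\{1,\dots,q+1\}$, because each edge excludes at most one factor. Replacing $z_e$ by $1-z_e$ where needed gives $b_e+b'_e<0$. After completing squares, the objective is, up to a constant,

$$\Phi=\sum_h\omega_h(\theta_h-o_h)^2+\sum_e\big[z_e(a_e+b_e\theta_h)-(1-z_e)b'_e\theta_{h'}\big].$$

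Let $Z$ be a large perfect square and $\Lambda=Z^{3/2}$. Hub $h$ gets weight $\omega_h$ and observation $hZ+o_h$. Subdivide each edge $e$ by a node $v_e$, which keeps the treewidth at most two. Give $v_e$ the loss $\gamma_e(\mu)=\eta_e(\mu-Y_e)^2$ determined by

$$\gamma_e'(hZ)=b_e,\qquad\gamma_e'(h'Z)=-b'_e.$$

Then $\eta_e=-(b_e+b'_e)/(2(h'-h)Z)>0$, and $\gamma_e(hZ)$ and $\gamma_e(h'Z)$ are $O(Z)$. The penalties are

$$\lambda_{v_eh'}=\Lambda+a_e-\gamma_e(hZ),\qquad\lambda_{v_eh}=\Lambda-\gamma_e(h'Z).$$

They equal $\Lambda-O(Z)$ and are positive for large $Z$.

Call a segmentation *regular* if the hubs lie in distinct segments and each $v_e$ joins either $h$ (we set $z_e=1$) or $h'$ (we set $z_e=0$). Write the parameter of the segment of $h$ as $hZ+\theta_h$. Node $v_e$ and its change-point then contribute

$$\Lambda+a_e+b_e\theta_h+\eta_e\theta_h^2\quad\text{if }z_e=1,\qquad\Lambda-b'_e\theta_{h'}+\eta_e\theta_{h'}^2\quad\text{if }z_e=0.$$

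The terms in $\eta_e$ are non-negative, and they are $O(1/Z)$ at the minimiser of $\Phi(z,\cdot)$. So a regular segmentation costs $q\Lambda+\min_\theta\Phi(z,\theta)+O(1/Z)$.

Any other segmentation either puts two hubs together and costs $\Omega(Z^2)$, or has at least $q+1$ change-points and costs at least $(q+1)\Lambda-O(Z)$. It is not optimal for large $Z$. All implied constants are at most exponential in a polynomial of the input length, or at least the inverse of such a quantity in the case of $\Omega$. Hence a $Z$ with polynomially many bits suffices. ∎

### D.2. Reading a bit string from one real number

A *two-terminal network* has, besides its hubs, two unweighted terminals with variables $x$ (the input) and $y$ (the output). A *run* is a choice of the bits $z_e$. Minimising the objective of a run over the hubs gives an affine function of $(x,y)$, which we write uniquely as

$$\pi+X^2-2Xx+Wy.$$

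For any $c>0$ and any $\alpha,\beta$, we can turn these values into

$$c(\pi+X^2)+\alpha Xx+\beta Wy\tag{6}$$

by multiplying the objective by $c$ and rescaling the coefficients at the terminals.

Put $\delta_0=1$, $\varepsilon_t=\delta_t/200$ and $\delta_{t+1}=\varepsilon_t^2\delta_t$. We encode strings of $2^t$ bits by the linear forms

$$\xi_0(\sigma)=\sigma,\qquad\xi_{t+1}(\sigma,\sigma')=\xi_t(\sigma)+\varepsilon_t\,\xi_t(\sigma').$$

Write $\|f\|_1$ for the sum of the absolute coefficients of a linear form $f$. The coefficients of $\xi_t$ are positive and $\|\xi_t\|_1=\prod_{i<t}(1+\varepsilon_i)\le2$.

Distinct strings have codes at distance at least $\sqrt{\delta_t}$. This follows by induction: at level $t+1$ the distance is at least $\sqrt{\delta_t}-2\varepsilon_t\ge\varepsilon_t\sqrt{\delta_t}$ if the first halves differ, and at least $\varepsilon_t\sqrt{\delta_t}$ otherwise.

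**Lemma D.2.** *For every rational linear form $f$ on $\{0,1\}^{2^t}$ there is a series-parallel two-terminal network with $4^t$ edges, called a reader of $f$, such that:*

1. *every run has $|X|\le\|\xi_t\|_1$ and $|W|\le\|f\|_1$;*
2. *every run either has $\pi\ge\delta_t$, or is good, meaning that $(\pi,X,W)=(0,\xi_t(\sigma),f(\sigma))$ for some string $\sigma$;*
3. *every string $\sigma$ has a good run.*

*It can be built in time polynomial in $2^t$ and in the bit length of $f$.*

**Proof.** For $t=0$, take one edge with objective $z(1-2x+f(1)y)$.

For the step from $t$ to $t+1$, write $f(\sigma,\sigma')=f'(\sigma)+f''(\sigma')$, $\varepsilon=\varepsilon_t$ and $c=(1+\varepsilon^2)/2$. Add a hub $u$ of weight $1$, and use four readers of level $t$, rescaled as in (6):

| Input | Output | Form | Value of a run |
|---|---|---|---|
| $x$ | $y$ | $f'$ | $c(\pi_1+X_1^2)-X_1x+W_1y$ |
| $x$ | $u$ | $\xi_t$ | $c(\pi_2+X_2^2)-X_2x+2\varepsilon W_2u$ |
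| $u$ | $x$ | $\xi_t$ | $c(\pi_3+X_3^2)-X_3u-2\varepsilon W_3x$ |
| $u$ | $y$ | $f''$ | $c(\pi_4+X_4^2)-X_4u+W_4y$ |

The second and third readers are in parallel. They are in series with the fourth, and the result is in parallel with the first. So the network is series-parallel.

Put $\rho=(X_1+X_2)/2$, $\rho'=(X_3+X_4)/2$ and

$$\Delta=\tfrac12\sum_{i=1}^4\pi_i+\tfrac14(X_1-X_2)^2+\tfrac14(X_3-X_4)^2.$$

The constant terms in the table add up to $(1+\varepsilon^2)(\Delta+\rho^2+\rho'^2)$. Minimising over $u$ contributes $-(\rho'-\varepsilon W_2)^2$. Hence

$$X=\rho+\varepsilon W_3,\qquad W=W_1+W_4,$$

$$\pi=(1+\varepsilon^2)\Delta+2\varepsilon(\rho'W_2-\rho W_3)+\varepsilon^2(\rho^2+\rho'^2-W_2^2-W_3^2).\tag{7}$$

The expressions for $X$ and $W$ give statement 1.

Suppose $\Delta=0$. Then all four runs are good, the first two for a common string $\sigma$ and the last two for a common string $\sigma'$. So $W_2=\rho=\xi_t(\sigma)$ and $W_3=\rho'=\xi_t(\sigma')$. By (7) we get $\pi=0$, and the run is good for $(\sigma,\sigma')$. Every pair of strings arises in this way, which proves statement 3.

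Suppose $\Delta>0$. Then some $\pi_i\ge\delta_t$, or one of the pairs $(X_1,X_2)$ and $(X_3,X_4)$ consists of distinct codes. In both cases $\Delta\ge\delta_t/4$. Since $\rho,\rho',W_2,W_3$ are at most $2$ in absolute value, (7) gives

$$\pi\ge\delta_t/4-16\varepsilon-8\varepsilon^2\ge\delta_t/8\ge\delta_{t+1}.$$

This proves statement 2.

Finally, $\varepsilon_t$ has $O(3^t)$ bits. Each coefficient of the network is a product of $O(t+1)$ rationals of that length and at most one coefficient of $f$. ∎

### D.3. The reduction

We reduce from the maximum cut problem, which is NP-hard (Garey et al., 1976). Take a graph with $q\ge1$ edges, and add isolated vertices so that it has $2^t$ vertices. Put $M=8q/\delta_t$.

Create a hub $x$ of weight $Mq$. For each edge $e=\{i,j\}$ of the graph, create a hub $y_e$ of weight $1$ and a reader of $\sigma_i-\sigma_j$ from $x$ to $y_e$. Rescale this reader so that its runs have value $M(\pi_e+X_e^2-2X_ex)-2W_ey_e$. The network consists of series-parallel graphs glued at $x$, so its treewidth is at most two.

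Let $\bar X$ be the mean of the $X_e$. Minimising over all hubs gives

$$M\Big[\sum_e\pi_e+\sum_e(X_e-\bar X)^2\Big]-\sum_eW_e^2.$$

If all runs are good for one string $\sigma$, this value is minus the size of the cut $\sigma$. Otherwise the bracket is at least $\delta_t/2$. Since $|W_e|\le2$, the value is then at least $M\delta_t/2-4q=0$.

So $\min\Phi$ is minus the size of a maximum cut. This is an integer, and by Lemma D.1 it can be read from the optimal cost of a scalar segmentation problem of polynomial size on a graph of treewidth at most two. ∎
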